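# Batch Size and Learning Rate Schedulers Admit Exact Worst-Case Rates for Nonconvex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for mini-batch stochastic gradient descent (SGD) under batch size and learning rate schedulers rest on an upper bound derived from the descent lemma. This paper improves that bound and proves that the improvement is best possible. For the usual schedulers with increasing batch size, we determine the worst-case squared gradient norm on smooth nonconvex losses up to a factor $1+o(1)$, for all learning rates bounded below $2/L$. Without any additional assumption, the variance term is at most half of the known one. It shrinks further with the negative curvature of the loss, and its coefficient vanishes for convex losses. For a class of schedulers with learning rates at least $1/L$, we give the worst case exactly at every finite horizon. For large sample budgets, we also find the unique optimal joint scheduler.

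## 1 Introduction

Mini-batch SGD (Robbins & Monro, 1951; Ghadimi & Lan, 2013) has two inputs that can change during training, the batch size $b_t$ and the learning rate $\eta_t$. Practitioners often enlarge the former (Smith et al., 2018) and warm up or decay the latter.

Umeda & Iiduka (2025a) analyzed such schedulers for an $L$-smooth nonconvex loss with initial gap $\Delta$ and gradient variance $\sigma^2$. Their main inequality, for $\eta_t\le\eta_{\max}<2/L$, is

$$
\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta+L\sigma^2\sum_{t<T}\eta_t^2/b_t}{(2-L\eta_{\max})\sum_{t<T}\eta_t}.\tag{1}
$$

Their nonconvex rates all come from evaluating (1), and their later work designs schedulers by optimizing it (Umeda & Iiduka, 2025b).

The tuned bound has the optimal order in the number of samples (Drori & Shamir, 2020; Arjevani et al., 2023). That does not identify the worst case of a given scheduler. Exact worst cases are known without noise (Abbaszadehpeivasti et al., 2022; Rotaru et al., 2022, 2024) and for function values of convex losses (Grimmer & Shen, 2026; Condat & Richtárik, 2026). We know of no such formula for nonconvex SGD.

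**Contribution:** Let $W_T$ be the worst-case value of $\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2$. For increasing batch sizes with decaying, increasing, or warm-up learning rates, we replace (1) by the equality

$$
W_T=(1+o(1))\,\frac{4\Delta+L\sigma^2\sum_{t<T}\eta_t^2/b_t}{\sum_{t<T}\eta_t\,\big(4-L\eta_t\max\{1,L\eta_t\}\big)}.\tag{2}
$$

For a constant learning rate $\eta$, the two terms of (1) are divided by the following factors.

| Term | $L\eta\to0$ | $L\eta=1$ | $L\eta\to2$ |
|---|---|---|---|
| Bias (containing $\Delta$) | $1$ | $3/2$ | $2$ |
| Variance (containing $\sigma^2$) | $2$ | $3$ | $4$ |

**(i) Increasing batch size (Theorem 3.1; Section 3.1):** We prove finite-horizon upper and lower bounds that yield (2). They remain asymptotically exact when the curvature of $f$ is at least $-\rho L$, for each $\rho\in(0,1]$. The variance term then gains a factor of at least $1+1/\rho$ over (1).

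**(ii) Finite horizon (Theorem 3.2; Section 3.2):** Under explicit conditions on the scheduler, one formula equals $W_T$ when all learning rates are at least $1/L$. It is within a factor $1.072$ of $W_T$ otherwise.

**(iii) Optimal scheduler (Theorem 3.3; Section 3.3):** For a fixed number of steps and a large sample budget, we minimize $W_T$ exactly over all schedulers. The minimizer is constant, so in this regime any growth of the batch size or learning rate makes the worst case larger.

## 2 Mini-batch SGD for Empirical Risk Minimization

### 2.1 Empirical Risk Minimization

Let $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i\colon\mathbb R^d\to\mathbb R$ is differentiable. Write $[j:k]=\{j,\dots,k\}$.

**Assumption 2.1.** Let $L,\Delta>0$, $\sigma\ge0$, and $\rho\in(0,1]$.

- (A1) $f$ is $L$-smooth, $f+\frac{\rho L}{2}\|\cdot\|^2$ is convex, and $f(\theta_0)-\inf f\le\Delta$.
- (A2) For every $\theta$, the random index $\xi$ satisfies $\mathbb E\nabla f_\xi(\theta)=\nabla f(\theta)$ and $\mathbb E\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.
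- (A3) All sampled indices are independent copies of $\xi$.

Every $L$-smooth function satisfies the convexity condition with $\rho=1$. Hence the setting of Umeda & Iiduka (2025a) is covered, with $\rho=1$, $L$ the mean smoothness constant of the $f_i$, and $\Delta=f(\theta_0)-\frac1n\sum_i\inf f_i$. In all our worst-case examples, each $f_i$ is itself $L$-smooth and bounded below. Exactness always refers to the gap in (A1).

### 2.2 Mini-batch SGD

**Algorithm 1.** Given $\theta_0$, $b_t\in\mathbb N$, and $\eta_t\in(0,2/L)$, compute

$$
\theta_{t+1}=\theta_t-\frac{\eta_t}{b_t}\sum_{i=1}^{b_t}\nabla f_{\xi_{t,i}}(\theta_t)\qquad(t\in[0:T-1]).
$$

Put $h_t=L\eta_t$, $G_t=\mathbb E\|\nabla f(\theta_t)\|^2$, and $F_t=L\,\mathbb E[f(\theta_t)-\inf f]$. Define

$$W_T=\sup\ \min_{t\in[0:T]}G_t,$$

where the supremum is over all $d$, $n$, and problems satisfying Assumption 2.1. With $\bar h=\max\{1,h\}$, let

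$$
\kappa=\frac{\rho}{1+\rho},\qquad \beta(h)=1-h(2-\bar h),\qquad \bar\mu(h)=\frac{h}{2(2-\bar h+\rho\bar h)},
$$

$$
w(h)=h\Big(1-\frac h2\Big)+\bar\mu(h)\big(1-\beta(h)\big)=h-\frac{\rho h^2\bar h}{2(2-\bar h+\rho\bar h)}.
$$

Finally, set

$$
S_k=\sigma^2\sum_{t<k}\frac{h_t^2}{b_t},\qquad D_k=L\Delta+\frac\kappa2S_k,\qquad \Omega_k=\sum_{t<k}w(h_t).
$$

Assumption 2.1 is in force throughout. Our upper bounds follow from two lemmas.

**Lemma 2.1.** *Let $j\in[0:T]$ and $\mu_{j-1}=0$. For $t\in[j:T-1]$, let $\mu_t\in[0,\bar\mu(h_t)]$ satisfy*

$$\beta(h_t)\mu_t\le\mu_{t-1}+h_t(1-h_t/2).\tag{3}$$

*Then*

$$
\min_{t\in[j:T]}G_t\le\frac{F_j+\sigma^2\sum_{t=j}^{T-1}(\frac12+\mu_t)h_t^2/b_t}{\frac12+\sum_{t=j}^{T-1}\big[h_t(1-h_t/2)+\mu_t(1-\beta(h_t))\big]}.
$$

Since $h(1-h/2)\le1/2$, the choice $j=0$ and $\mu_t=0$, with $T-1$ in place of $T$, implies (1).

**Lemma 2.2.** *For every $j\in[0:T]$,*

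$$
\kappa\sum_{t<j}h_t\Big(1-\frac{h_t}2\Big)G_t\le D_j\qquad\text{and}\qquad F_j\le D_j+\sqrt{2D_jG_j/\rho}.
$$

Both proofs are in Appendix A.1. Lemma 2.1 keeps the slack in the descent lemma and uses it to control the next gradient. The noise is handled by a comparison with the point that a noiseless step would have reached.

Lemma 2.2 explains the smaller variance term. The descent lemma allows noise to raise $F_j$ by $S_j/2$, but at a time when the gradient is small, only $\kappa S_j/2$ of that increase can remain. The proof uses the Moreau envelope as a potential, an idea of Davis & Drusvyatskiy (2019). We take the envelope at the limiting parameter, where its subproblem need not be strongly convex, and this gives the sharp coefficient.

## 3 Convergence Analysis of Mini-batch SGD

The theorems of this section are proved in Appendix A.3.

### 3.1 Increasing Batch Size and Decaying, Increasing, or Warm-up Learning Rate Scheduler

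We consider schedulers with the following two properties:

$$h_t\le h_{\max}<2,\ \text{ and } (h_t)\text{ is first nondecreasing and then nonincreasing},\tag{4}$$

$$(\eta_t/b_t)\text{ is nonincreasing}.\tag{5}$$

Either phase in (4) may be empty. Both properties hold for a nondecreasing batch size with a constant, diminishing, cosine, or polynomially decaying learning rate. They also hold when the batch size and learning rate are multiplied at each stage by $\delta$ and $\gamma\in[1,\delta]$, with or without a later decay.

**Theorem 3.1 (Worst case of SGD with increasing batch size).** *Suppose (4) holds.*

*(a) There is a constant $C$, depending only on $\rho$ and $h_{\max}$, such that for every $K\in[0:T]$,*

$$
W_T\le\frac{D_T}{\Omega_T}\Big(1+\frac{C}{\Omega_T^{1/3}}+\frac{C\,\Omega_K}{\Omega_T}\Big)+\frac{C(S_T-S_K)}{\Omega_T}.
$$

*(b) If (5) holds, then*

$$W_T\ge\min_{k\in[0:T]}\frac{D_k}{\Omega_k+3/\kappa}.$$

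*(c) Fix $L,\Delta,\sigma,\rho,h_{\max}$ and let $T\to\infty$. The scheduler may depend on $T$. Suppose that (5) holds, $\sum_{t<T}\eta_t\to\infty$, and $\eta_t^2/b_t$ is bounded by a summable sequence independent of $T$. Then*

$$W_T=(1+o(1))\,\frac{D_T}{\Omega_T}.$$

For $\rho=1$, we have $\kappa=1/2$ and $w(h)=h-h^2\bar h/4$, so (c) is (2). The summability condition holds whenever $\sum_t1/b_t<\infty$, as it does for the growing batch sizes of Umeda & Iiduka (2025a).

In the example proving (b), all gradient norms are large with probability arbitrarily close to one. Thus, under (c), the worst case of the unsquared measure $\min_t\mathbb E\|\nabla f(\theta_t)\|$ is $(1+o(1))\sqrt{D_T/\Omega_T}$.

### 3.2 General Batch Size and Large Learning Rate Scheduler

When noise persists throughout training, the last term of Theorem 3.1(a) is not negligible, and a different formula applies. Define

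$$
U_T=\frac{4L\Delta+\sigma^2\sum_{t<T}h_t^2(2+h_t)/b_t}{2+\sum_{t<T}h_t(4-h_t^2)},\qquad d_t(A)=(2-h_t)A-\frac{h_t\sigma^2}{b_t}.
$$

**Theorem 3.2 (Exact worst case at a finite horizon).** *Let $\rho=1$ and $h_{-1}=0$.*

*(a) If $h_t^3-3h_t\le h_{t-1}$ for all $t$, then $W_T\le1.072\,U_T$. If also $h_t\ge1$ for all $t$, then $W_T\le U_T$.*

*(b) If $d_t(U_T)\ge0$ for all $t$, and $d_t(U_T)\le(1+h_{t-1})^2d_{t-1}(U_T)$ for $t\ge1$, then $W_T\ge U_T$.*

The first condition in (a) is automatic for $h_t\le\sqrt3$. For example, take a constant batch size $b$ and a constant $h\in[1,\sqrt3]$, and suppose $q:=h\sigma^2/((2-h)b)\le2L\Delta$. Then, for every $T$,

$$W_T=q+\frac{4L\Delta-2q}{2+Th(4-h^2)}.$$

Equality $W_T=U_T$ also holds for every nondecreasing $(h_t)\subset[1,\sqrt3]$ whose batch sizes satisfy $h_t\sigma^2/((2-h_t)b_t)\le\frac34U_T$. Indeed, these conditions give $0\le d_t(U_T)\le4d_{t-1}(U_T)$. This covers exponential growth of both quantities in that range, once $b_0$ is large enough.

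### 3.3 Optimal Batch Size and Learning Rate Scheduler

**Theorem 3.3 (Optimal scheduler for a sample budget).** *Let $\rho=1$ and $\sigma>0$.*

*(a) Let $b\in\mathbb N$ satisfy $b\ge(9T+7)\sigma^2/(2L\Delta)$. Over all schedulers with $h_t\in(0,2)$ and $\sum_{t<T}b_t\le Tb$,*

$$
\min W_T=\min_{1\le h\le2/\sqrt3}\ \frac{4L\Delta+Th^2(2+h)\sigma^2/b}{2+Th(4-h^2)}.
$$

*The unique optimal scheduler is $b_t=b$, $h_t=h_\star$, where $h_\star$ attains the minimum on the right.*

*(b) Every scheduler satisfying (4), (5), and $\sum_{t<T}b_t\le N$ has*

$$W_T\ge\sqrt{\frac{2L\Delta\sigma^2}{N}}-\frac{2\sigma^2}{N}.$$

By (1), the constant scheduler $b_t=1$, $h_t=\sqrt{2L\Delta/(\sigma^2N)}$, $T=N$ attains the leading term of (b) as $N\to\infty$. Growth schedulers therefore cannot improve even the leading constant of the worst-case sample complexity.

This is consistent with the rate $O(\gamma^{-M/2})$ after $M$ increases proved by Umeda & Iiduka (2025a). Their condition $\eta_t<2/L$ restricts $M$ to be less than $\log_\gamma(2/(L\eta_0))$.

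### 3.4 Comparisons with Existing Results

| Reference | Loss | Noise | Result |
|---|---|---|---|
| Ghadimi & Lan (2013); Umeda & Iiduka (2025a) | Nonconvex | Yes | Upper bound |
| Drori & Shamir (2020) | Nonconvex | Yes | Lower bound of matching order |
| Abbaszadehpeivasti et al. (2022); Rotaru et al. (2022, 2024) | Nonconvex | No | Exact gradient norm |
| Grimmer & Shen (2026); Condat & Richtárik (2026) | Convex | Yes | Exact function value |
| Theorem 3.1 | Nonconvex | Yes | Asymptotically exact gradient norm |
| Theorems 3.2 and 3.3(a) | Nonconvex | Yes | Exact gradient norm and optimal scheduler |

Several ingredients come from these works. The function $w$, the noiseless case of Theorem 3.2(a), the learning rate $2/(\sqrt3L)$, and the "level" steps of Appendix A.2 are due to Abbaszadehpeivasti et al. and Rotaru et al. Drori & Shamir introduced examples in which noise raises the loss in fresh coordinates. Proposition A.3 is a version of the interpolation theorems of Taylor et al. (2017) and Drori & Shamir.

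The contributions here are the sharp noise coefficients, the matching examples for varying batch sizes, and the optimization over all schedulers.

### 3.5 Comparison with the Convex Case

A convex loss satisfies (A1) for every $\rho>0$. As $\rho\to0$, we have $\kappa\to0$ and $w(h)/h\to1$ uniformly on $(0,h_{\max}]$. For the schedulers of Theorem 3.1(c), it follows that

$$\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le(1+o(1))\frac{\Delta}{\sum_{t<T}\eta_t}$$

uniformly over convex problems. The leading term no longer depends on $\sigma$.

## 4 Conclusion

We replaced the standard bound (1) by the asymptotically exact worst case for increasing batch sizes. We also obtained a finite-horizon formula and an optimal scheduler in explicit regimes. For $\rho=1$ the gain is in the constants, and the lower bounds show that no further gain is available there.

The exact finite-horizon value outside Theorem 3.2 remains open, as does the optimal scheduler for budgets below that of Theorem 3.3(a). All results concern worst cases, and the example for Theorem 3.1(b) needs large $n$ and $d$. They do not rule out benefits of growth schedulers on particular networks.

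## A Appendix

Replacing $f_i$ by $Lf_i(\cdot/L)$ and $\theta_t$ by $L\theta_t$ preserves the gradients and $\sigma$. It changes $(L,\Delta,\eta_t)$ to $(1,L\Delta,h_t)$, so we assume $L=1$.

Let $\mathcal F$ be the class of $1$-smooth functions $f$ for which $f+\frac\rho2\|\cdot\|^2$ is convex. It is closed under direct sums, meaning sums in separate variables. For $f\in\mathcal F$, put

$$v(x)=x-\nabla f(x),\qquad p(x)=f(x)-\tfrac12\|\nabla f(x)\|^2.$$

The descent lemma gives $p(x)\ge f(v(x))\ge\inf f$.

A convex $\ell$-smooth function $\Phi$ satisfies the following two inequalities (Nesterov, 2004, Theorem 2.1.5):

$$\Phi(y)\ge\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\tfrac1{2\ell}\|\nabla\Phi(y)-\nabla\Phi(x)\|^2,$$

$$\langle\nabla\Phi(y)-\nabla\Phi(x),y-x\rangle\ge\tfrac1\ell\|\nabla\Phi(y)-\nabla\Phi(x)\|^2.\tag{6}$$

The function $\Phi=\frac12\|\cdot\|^2-f$ is convex and $(1+\rho)$-smooth, with gradient $v$. For it, the first inequality becomes

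$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|^2-\frac{\|v(y)-v(x)\|^2}{2(1+\rho)}.\tag{7}$$

Substituting $x=v(x)+\nabla f(x)$, and likewise for $y$, rewrites (7) as

$$p(x)\ge p(y)+\langle\nabla f(y),v(x)-v(y)\rangle-\tfrac\kappa2\|v(x)-v(y)\|^2.\tag{8}$$

### A.1 Proofs of Lemmas 2.1 and 2.2

Condition on $\theta_t=x$. Write $g=\nabla f(x)$, $h=h_t$, $s^2=\sigma^2/b_t$, and $x^+=x-h(g+e)$. By (A2) and (A3), $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le s^2$.

*Proof of Lemma 2.1.* Let $r=v(x^+)-v(x)$. Then $\nabla f(x^+)=(1-h)g-he-r$, so

$$
\mathbb E\|\nabla f(x^+)\|^2\le(1-h)^2\|g\|^2+h^2s^2+\mathbb E\|r\|^2+2(h-1)\mathbb E\langle r,g\rangle+2h\,\mathbb E\langle r,e\rangle.
$$

The map $v$ is monotone, and $x^+-(x-hg)=-he$. Therefore

$$\mathbb E\langle r,e\rangle=\mathbb E\langle v(x^+)-v(x-hg),e\rangle\le0.$$

If $h\le1$, use $-2\langle r,g\rangle\le\|r\|^2/h+h\|g\|^2$. If $h\ge1$, write the last two terms as $2(h-1)\mathbb E\langle r,g+e\rangle+2\mathbb E\langle r,e\rangle$, and use (6) in the form

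$$\langle r,g+e\rangle\le-\frac{\|r\|^2}{h(1+\rho)}.$$

In both cases,

$$\mathbb E\|\nabla f(x^+)\|^2\le\beta(h)\|g\|^2+h^2s^2+\frac{2-\bar h+\rho\bar h}{h(1+\rho)}\mathbb E\|r\|^2.$$

Now take total expectations, and let $Z=\mathbb E\|r\|^2/(2(1+\rho))$. The last inequality and (7) give

$$G_{t+1}\le\beta(h)G_t+h^2s^2+\frac Z{\bar\mu(h)},\qquad F_{t+1}\le F_t-h\Big(1-\frac h2\Big)G_t+\frac{h^2s^2}2-Z.$$

Add $\mu_t$ times the first inequality to the second. The coefficient of $Z$ is nonpositive, so that term can be dropped. Summing over $t$ and using $F_T\ge G_T/2$ yields

$$
\sum_{t=j}^{T-1}\Big[h_t\Big(1-\frac{h_t}2\Big)+\mu_{t-1}-\beta(h_t)\mu_t\Big]G_t+\Big(\frac12+\mu_{T-1}\Big)G_T\le F_j+\sigma^2\sum_{t=j}^{T-1}\Big(\frac12+\mu_t\Big)\frac{h_t^2}{b_t}.
$$

The weights are nonnegative by (3), and their sum is the stated denominator. $\Box$

*Proof of Lemma 2.2.* Define

$$\varphi(x)=\min_y\Big\{f(y)+\frac\rho2\|y-x\|^2\Big\}-\inf f.$$

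A minimizer $y$ exists because $f$ is bounded below. It satisfies $\nabla f(y)=\rho(x-y)$ and $\|x-y\|^2\le2\varphi(x)/\rho$.

The function $f+\frac\rho2\|\cdot-x\|^2$ is convex and $(1+\rho)$-smooth. Its gradient is $g$ at $x$ and $0$ at $y$. Hence (6) and convexity give

$$\langle\nabla f(y),g\rangle\ge\kappa\|g\|^2,\qquad f(x)-\inf f\le\varphi(x)+\|g\|\sqrt{2\varphi(x)/\rho}.\tag{9}$$

For any vector $u$, insert $y+\kappa u$ into the minimum defining $\varphi(x+u)$. The descent lemma and the identity $\kappa^2+\rho(1-\kappa)^2=\kappa$ give

$$\varphi(x+u)\le\varphi(x)+\langle\nabla f(y),u\rangle+\tfrac\kappa2\|u\|^2.$$

Taking $u=-h(g+e)$ and using the first part of (9), we obtain

$$\mathbb E\varphi(x^+)\le\varphi(x)-\kappa h(1-h/2)\|g\|^2+\tfrac\kappa2h^2s^2.$$

Sum this over $t<j$. Since $\varphi\ge0$ and $\varphi(\theta_0)\le\Delta$, we get the first claim and also $\mathbb E\varphi(\theta_j)\le D_j$. The second claim follows from the second part of (9) and the Cauchy–Schwarz inequality. $\Box$

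### A.2 Worst-Case Examples

Consider a noiseless run $x_{t+1}=x_t-h_tg_t$, where $g_t$ is the gradient at $x_t$. Call $p(x_t)-p(x_{t+1})$ the *cost* of step $t$. Costs and squared gradient norms add under direct sums. Put $\alpha_t=(1+\rho h_t)^2$.

**Proposition A.1.** *Let $k\in[0:T]$ and $g_0\ge0$, and label each step $t<k$ as level or concave. There is a function $\phi\in\mathcal F$ on $\mathbb R$, with quadratic growth, and a noiseless run with initial gradient $g_0$ that satisfies $p(x_T)=\inf\phi$ and the following.*

| Step | $g_{t+1}$ | Cost |
|---|---|---|
| Level | $g_t$ | $(h_t-\kappa h_t^2/2)\,g_t^2$ |
| Concave | $(1+\rho h_t)g_t$ | $(\alpha_t-1)g_t^2/(2\kappa)$ |
| $t\ge k$ | $(1-h_t)g_t$ | $0$ |

*Proof.* The table defines points $x_0\ge\dots\ge x_k$. Set $\phi'(x_0)=g_0$, and set $\phi''=1$ outside $[x_k,x_0]$. For a concave step, set $\phi''=-\rho$ on $[x_{t+1},x_t]$. For a level step, set $\phi''=1$ on the rightmost fraction $\kappa$ of that interval and $\phi''=-\rho$ on the rest.

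Since $\rho(1-\kappa)=\kappa$, integration gives the first two rows. Since $\kappa h_t\le1$, we have $\phi'\ge0$ on $[x_k,\infty)$. Thus the minimum of $\phi$ is at the vertex of the parabola to the left of $x_k$.

As $|1-h_t|\le1$, all later iterates stay on that parabola, where $p=\inf\phi$. This gives the last row. $\Box$

Call a sequence $u_0,\dots,u_{T-1}\ge0$ *feasible* if $u_t\le\alpha_{t-1}u_{t-1}$ for all $t\ge1$.

**Proposition A.2.**

*(a) Let $(u_t)$ be feasible and $y_0\ge u_0$. There is a direct sum of functions from Proposition A.1 on which step $t$ costs $(\alpha_t-1)u_t/(2\kappa)$, and whose squared gradient norms $y_t$ start at $y_0$ and satisfy*

$$y_{t+1}=(1-h_t)^2y_t+(1+\rho)h_t(2-h_t+\rho h_t)u_t.\tag{10}$$

*(b) Let $u_t^\circ\ge0$ be arbitrary, with upward variation $V=\sum_{s=1}^{T-1}(u_s^\circ-u_{s-1}^\circ)_+$. There is a feasible sequence with*

$$u_t^\circ\le u_t\le u_t^\circ+V,\qquad\sum_t(\alpha_t-1)(u_t-u_t^\circ)\le V.$$

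*(c) Let $\rho=1$ and $A>0$. Suppose that $(u_t)$ is feasible, $4u_t\ge d_t(A)$ for all $t$, $y_0\ge\max\{A,u_0\}$, and*

$$\frac{y_0}2+\sum_{t<T}h_t(2+h_t)u_t\le\Delta.\tag{11}$$

*Then $W_T\ge A$.*

*Proof.* (a) Put $u_T=0$. Use one coordinate for each $k\in[0:T]$, with all steps before $k$ concave. Scale it so that its squared gradient at time $k$ is $y_0-u_0$ if $k=0$, and $\alpha_{k-1}u_{k-1}-u_k$ otherwise.

By backward induction, the coordinates $k>t$ have total squared gradient $u_t$ at time $t$. This gives the cost and the recursion $y_{t+1}=(1-h_t)^2(y_t-u_t)+\alpha_tu_t$, which is (10).

(b) Set

$$u_t=u_t^\circ+\sum_{s=t+1}^{T-1}(u_s^\circ-u_{s-1}^\circ)_+\prod_{i=t}^{s-1}\alpha_i^{-1}.$$

Feasibility follows from $\alpha_{t-1}u_{t-1}^\circ+(u_t^\circ-u_{t-1}^\circ)_+\ge u_t^\circ$. The final bound holds because $\sum_{t<s}(\alpha_t-1)\prod_{i=t}^{s-1}\alpha_i^{-1}$ telescopes to at most $1$.

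(c) Add the term $z^2/2$ to the function from (a), where $z$ is a new coordinate started at $0$. Call the result $f$, and sample uniformly from the two functions $f\pm\sigma z$. They are $1$-smooth and bounded below, and they can be duplicated to make $n$ arbitrarily large.

The initial gap equals the left side of (11). Also $\mathbb Ez_{t+1}^2=(1-h_t)^2\mathbb Ez_t^2+h_t^2\sigma^2/b_t$. Together with (10), this gives

$$G_{t+1}=(1-h_t)^2G_t+4h_tu_t+\frac{h_t^2\sigma^2}{b_t}\ge(1-h_t)^2G_t+h_t(2-h_t)A.$$

By induction, $G_t\ge A$ for all $t$. $\Box$

**Proposition A.3.** *Suppose that finitely many triples $(v_i,g_i,p_i)$ satisfy $p_i\ge0$ and, for all $i,j$,*

$$p_i\ge p_j+\langle g_j,v_i-v_j\rangle-\tfrac\kappa2\|v_i-v_j\|^2.\tag{12}$$

*Then there is a nonnegative $f\in\mathcal F$ with quadratic growth such that $\nabla f(v_i+g_i)=g_i$ and $f(v_i+g_i)=p_i+\frac12\|g_i\|^2$ for all $i$.*

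*Proof.* Let $R=\max_i\|v_i\|$, and define

$$P(y)=\max\Big\{0,\ \|y\|^2-R^2,\ \max_j\Big[p_j+\langle g_j,y-v_j\rangle-\tfrac\kappa2\|y-v_j\|^2\Big]\Big\},$$

$$f(x)=\min_y\Big\{P(y)+\tfrac12\|x-y\|^2\Big\}.$$

Then $f(x)\ge\max\{0,\|x\|^2/3-R^2\}$.

The function $P+\frac12\|\cdot\|^2$ is strongly convex with modulus $1-\kappa=1/(1+\rho)$. Its conjugate $\frac12\|\cdot\|^2-f$ is therefore convex and $(1+\rho)$-smooth. Hence $f\in\mathcal F$, and $\nabla f(x)=x-y$ for the minimizing $y$.

By (12), $P(v_i)=p_i$. At $x=v_i+g_i$, the $i$-th piece of $P$ gives

$$P(y)+\tfrac12\|x-y\|^2\ge p_i+\tfrac12\|g_i\|^2+\tfrac{1-\kappa}2\|y-v_i\|^2,$$

with equality at $y=v_i$. $\Box$

### A.3 Proofs of Theorems

*Proof of Theorem 3.1(a).* Let $c=1-h_{\max}/2$. All constants below depend only on $\rho$ and $c$. We use that $ch\le w(h)\le h$, that $0\le\beta\le1$, and that $\bar\mu$ is increasing with $\bar\mu\le1/(2\rho)$.

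Fix $j$, set $\mu_{j-1}=0$, and define

$$\mu_t=\min\{\bar\mu(h_t),\ \mu_{t-1}+h_t(1-h_t/2)\}.$$

This satisfies (3). Call $t$ *deficient* if $\mu_t<\bar\mu(h_t)$. For $h\le1$ we have $\bar\mu(h)\le h(1-h/2)$, so a deficient step has $h_t>1$ and $\mu_t\ge\mu_{t-1}+c$.

If $\mu_t<\mu_{t-1}$, then $\mu_t=\bar\mu(h_t)$ and $h_t<h_{t-1}$. By (4), no later step is then deficient. Hence $\mu_t$ is nondecreasing up to the last deficient step, and there are at most $1/(2\rho c)$ such steps. With $C_1=1/(4\rho^2c)$, Lemma 2.1 gives

$$(\Omega_T-\Omega_j-C_1)\min_tG_t\le F_j+C(S_T-S_j).\tag{13}$$

Let $\ell=\Omega_T^{2/3}$, and first suppose that $\Omega_K+\ell+C_1\le\Omega_T/2$. The steps $t\ge K$ with $\Omega_t\le\Omega_K+\ell$ satisfy $\sum h_t\ge\ell$. By Lemma 2.2, one of them, say $j$, has

$$G_j\le\frac{D_T}{\kappa c\ell},\qquad\text{and hence}\qquad F_j\le D_T(1+C\ell^{-1/2}).$$

Substituting into (13) gives

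$$\min_tG_t\le\frac{D_T(1+C\Omega_T^{-1/3})+C(S_T-S_K)}{\Omega_T-\Omega_K-\ell-C_1}.$$

In this case $\Omega_T\ge8$, and the claim follows from $1/(1-x)\le1+2x$ on $[0,1/2]$.

In the remaining case, $\Omega_T^{-1/3}+\Omega_K/\Omega_T$ is bounded below by a positive constant. The claim then follows from $\min_tG_t\le D_T/(\kappa c\,\Omega_T)$, which is a consequence of Lemma 2.2. $\Box$

*Proof of Theorem 3.1(b).* **Step 1: a noiseless run.** We construct $\phi\in\mathcal F$ and a noiseless run such that

$$\|g_k\|^2\ge1,\qquad\phi(x_0)-p(x_k)\le\Omega_k+3/\kappa\qquad(k\in[0:T]).\tag{14}$$

By (4), the steps with $h_t>1$ form an interval $[t_1:t_2-1]$. If there are none, take $t_1=t_2=T$. Let $\phi$ be the direct sum of three parts.

1. One coordinate has $g_0=1$, takes level steps before $t_1$, and then stays on its parabola.
2. One coordinate takes concave steps before $t_2$, has gradient $1$ at time $t_2$, and then takes level steps.
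3. The last part comes from Proposition A.2(a) and (b), with $y_0=u_0$ and
$$u_t^\circ=\frac{2-h_t}{(1+\rho)(2-h_t+\rho h_t)}\quad(t_1\le t<t_2),\qquad u_t^\circ=0\quad\text{otherwise}.$$

The last fraction lies in $[0,1]$ and decreases in $h_t$. By (4), the upward variation of $(u_t^\circ)$ is therefore at most $2$.

Parts 1 and 2 give $\|g_k\|^2\ge1$ for $k\le t_1$ and $k\ge t_2$. In between, the total squared gradient of parts 1 and 3 obeys (10). Thus $y_t\ge1$ implies $y_{t+1}\ge(1-h_t)^2+h_t(2-h_t)=1$.

A level step costs $w(h_t)$. For $t_1\le t<t_2$, we also have $(\alpha_t-1)u_t^\circ/(2\kappa)=w(h_t)$. The remaining costs are nonnegative and total at most $1/(2\kappa)$ in part 2 and $1/\kappa$ in part 3. Finally, $\|g_0\|^2/2\le5/2$. Since $\kappa\le1/2$, these additions total at most $3/\kappa$, which proves (14).

Let $A$ be the claimed lower bound. Replace $\phi$ by $A\phi(\cdot/\sqrt A)$, rescale the run accordingly, and add a constant so that $\phi(x_0)=\Delta$. Then, for all $k$,

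$$\|g_k\|^2\ge A,\qquad p(x_k)+\tfrac\kappa2S_k\ge D_k-A(\Omega_k+3/\kappa)\ge0.\tag{15}$$

**Step 2: noise that raises the loss.** Take $m\ge\sum_tb_t$. Let $\mathcal Z_k\subset\mathbb R^m$ consist of all vectors obtained as follows. Choose disjoint sets of $b_0,\dots,b_{k-1}$ coordinates, assign values $\pm h_t\sigma/b_t$ on the $t$-th set, and put zero elsewhere. Every $z\in\mathcal Z_k$ has $\|z\|^2=S_k$.

By (5), these magnitudes are listed in nonincreasing order. For $z\in\mathcal Z_k$ and $z'\in\mathcal Z_l$, the rearrangement inequality therefore gives $\langle z,z'\rangle\le S_{\min\{k,l\}}$. Consequently,

$$\|z-z'\|^2\ge|S_k-S_l|.\tag{16}$$

Consider the triples

$$\Big(\big(v(x_k),z\big),\ (g_k,0),\ p(x_k)+\tfrac\kappa2S_k\Big)\qquad(k\in[0:T],\ z\in\mathcal Z_k).$$

They satisfy (12), by (8) for $\phi$ together with (16). Their last entries are nonnegative by (15). Proposition A.3 gives a nonnegative $f\in\mathcal F$ with $f(x_0,0)=\Delta$ and $\nabla f(x_k,z)=(g_k,0)$ for all $z\in\mathcal Z_k$.

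Start at $(x_0,0)$ and sample uniformly from the $2m$ functions $f(x,z)\pm\sigma z_i$. Each is $1$-smooth and bounded below, and Assumption 2.1 holds.

If no coordinate $i$ is drawn twice, induction shows that $\theta_k\in\{x_k\}\times\mathcal Z_k$. On that event, $\|\nabla f(\theta_k)\|^2\ge A$ for all $k$. Its probability tends to one as $m\to\infty$, so $W_T\ge A$. $\Box$

*Proof of Theorem 3.1(c).* We have $\Omega_T\to\infty$, while $D_T$ is bounded and at least $\Delta$. Take $K=\lfloor\sqrt{\Omega_T}\rfloor$, which is at most $T$ for large $T$. Then $\Omega_K\le2K=o(\Omega_T)$ and $S_T-S_K\to0$. Part (a) gives the upper bound.

In part (b), the terms with $k\ge K$ are at least $(D_T-o(1))/(\Omega_T+3/\kappa)$. The terms with $k<K$ are at least $\Delta/(\Omega_K+3/\kappa)$, which eventually exceeds $D_T/\Omega_T$. This gives the lower bound. $\Box$

*Proof of Theorem 3.2.* (a) Apply Lemma 2.1 with $j=0$ and $\mu_t=\bar\mu(h_t)=h_t/4$. Condition (3) is automatic for $h_t\le1$. For $h_t\ge1$, it reads $h_t^3-3h_t\le h_{t-1}$. We obtain

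$$W_T\le\frac{4\Delta+\sigma^2\sum_th_t^2(2+h_t)/b_t}{2+\sum_th_t(4-h_t\bar h_t)}.$$

This equals $U_T$ if all $h_t\ge1$. In general it is at most $1.072\,U_T$, because $(4-h^2)/(4-h)\le8-4\sqrt3<1.072$ on $[0,1]$.

(b) Apply Proposition A.2(c) with $y_0=A=U_T$ and $u_t=d_t(U_T)/4\le U_T/2$. The hypothesis is exactly feasibility of $(u_t)$. By the definition of $U_T$, (11) holds with equality. $\Box$

*Proof of Theorem 3.3(a).* Let $s^2=\sigma^2/b$, and let $U(h)$ be the quotient in the statement. The derivative $U'(h)$ has the sign of

$$s^2(4h+3h^2)-U(h)(4-3h^2).$$

The assumption on $b$ is equivalent to $7s^2\le U(1)$. Hence $U'(1)\le0\le U'(2/\sqrt3)$, so a minimizer $h_\star$ is stationary. With $A=U(h_\star)$, this means

$$s^2(4h_\star+3h_\star^2)=A(4-3h_\star^2).\tag{17}$$

By Theorem 3.2(a), the constant scheduler has $W_T\le A$.

Now take any scheduler within the budget. Set $u_T=0$ and define backward

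$$u_t=\max\Big\{\frac{d_t(A)}4,\ \frac{u_{t+1}}{(1+h_t)^2}\Big\}.$$

This sequence is feasible and lies in $[0,A/2]$. Put

$$\psi(h)=\frac h2\sqrt{2+h},\qquad\nu=s^2\psi(h_\star)^2,\qquad Q(h)=\frac{h(4-h^2)}4A-2s^2\psi(h)\psi(h_\star).$$

Since $\psi$ is convex, $Q$ is strictly concave on $(0,2)$. By (17), its maximum is at $h_\star$. We claim that

$$h_t(2+h_t)u_t\le Q(h_\star)+\nu\,b_t/b.\tag{18}$$

Suppose first that $u_t=d_t(A)/4$. The inequality of arithmetic and geometric means gives

$$h_t(2+h_t)u_t-\nu\frac{b_t}b=\frac{h_t(4-h_t^2)}4A-s^2\Big(\psi(h_t)^2\frac b{b_t}+\psi(h_\star)^2\frac{b_t}b\Big)\le Q(h_t)\le Q(h_\star).$$

Otherwise $h_t(2+h_t)u_t\le u_{t+1}\le A/2$, so it suffices to show that $Q(h_\star)\ge A/2$. On $[1,2/\sqrt3]$, we have $h(4-h^2)\ge3$ and $0\le h(4-3h^2)\le1$. By (17),

$$2\nu=\frac{2+h_\star}{2(4+3h_\star)}\,h_\star(4-3h_\star^2)\,A\le\frac A4.$$

Thus $Q(h_\star)\ge3A/4-A/4=A/2$, which proves (18).

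Sum (18) and take $y_0=A$. The left side of (11) is at most

$$\frac A2+T\big(Q(h_\star)+\nu\big)=\Delta,$$

where the equality is the definition of $A$. Proposition A.2(c) gives $W_T\ge A$.

If some $(h_t,b_t)$ differs from $(h_\star,b)$, then (18) is strict at that step. The sequence $(u_t)$ depends continuously on $A$, so (11) still holds for a slightly larger $A$. Hence such a scheduler has $W_T>U(h_\star)$. $\Box$

*Proof of Theorem 3.3(b).* Let $A$ be the claimed bound, which we may assume is positive. Set

$$4u_t^\circ=(d_t(A))_+=\big((2-h_t)A-\min\{h_t\sigma^2/b_t,\,2A\}\big)_+.$$

By (4) and (5), each of the two terms contributes upward variation at most $2A$. Thus $V\le A$. Take $(u_t)$ from Proposition A.2(b), and let $y_0=3A/2\ge u_0$.

Since $h_td_t(A)\le(2-h_t)^2A^2b_t/(4\sigma^2)$ and $(2+h)(2-h)^2\le8$ on $[0,2]$, we have

$$h_t(2+h_t)u_t^\circ\le\frac{A^2b_t}{2\sigma^2}.$$

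The left side of (11) is therefore at most

$$2A+\frac{A^2N}{2\sigma^2}\le\frac N{2\sigma^2}\Big(A+\frac{2\sigma^2}N\Big)^2=\Delta.$$

Proposition A.2(c) completes the proof. $\Box$
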